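\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cO}{\mathfrak{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\title{Polynomial Limits of SiLU Networks:\\ A Degree Bound for Arbitrary Depth and Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A SiLU network of fixed size can approximate a given polynomial to every accuracy, provided that its weights are allowed to grow. We prove that with $N$ neurons this is possible only up to degree $(2N+1)^{6N+3}$, whatever the depth, the skip connections and the weights. The number of neurons needed for $x^m$ therefore lies between $(\frac16-o(1))\ln m/\ln\ln m$ and $5\log_2 m$. In $d$ variables we obtain the Baur--Strassen bound for $x_1^m+\dots+x_d^m$, up to a logarithmic factor. Lower bounds of the same order hold for softplus, sigmoid, tanh, ELU and Mish. They are not consequences of smoothness or of zero counting: if any nonzero multiple of $\arsinh$ is added to SiLU, six neurons suffice for every $x^m$.
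\end{abstract}

\section{Introduction}

Universal approximation theorems \cite{cybenko,pinkus} leave open how many neurons a given function requires, and many quantitative answers begin with polynomials. ReLU networks approximate $x^2$ within $\varepsilon$ using $\mathcal{O}(\ln(1/\varepsilon))$ neurons \cite{yarotsky}, and a specially designed activation converges much faster with bounded weights \cite{huang}. For smooth activations, finite differences give networks whose size does not depend on $\varepsilon$ at all, at the price of growing weights \cite{pinkus,lin,liu}.

Ayena \cite{ayena} developed this approach for SiLU, with a tunable shift $a$ and weights of order $\beta^{\pm k}$. Theorems~3 and~4 of that work approximate $x^m$ to every accuracy, either with at most $2m$ layers of four neurons or with one layer of $m+1$ neurons. Rolnick and Tegmark \cite{rolnick} had observed, for activations with nonzero Taylor coefficients, that repeated squaring needs only $7\lceil\log_2m\rceil$ neurons. Their lower bounds concern one hidden layer. One may ask whether tuning all shifts and scales can do much better, and perhaps remove the dependence on $m$ as it removes the dependence on $\varepsilon$.

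For arithmetic circuits the answer is immediate, since a multiplication at most doubles the degree. The degree bound of Strassen \cite{strassen} and Baur--Strassen \cite{baur} extends this to several variables. A SiLU neuron, however, has Taylor terms of arbitrarily high degree, and large weights can bring out any term that survives a cancellation.

Lower bounds for deep networks with unrestricted weights are scarce; see the discussion in \cite{li}. The usual tool is Khovanskii's bound on the number of real zeros \cite{khovanskii,karpinski}, which here is $2^{\mathcal{O}(N^2)}$. It gives $N=\Omega(\sqrt{\ln m})$ for a polynomial with $m$ sign changes, and nothing for a monomial. The closest earlier result is Gabrielov's estimate for the order of vanishing of a polynomial along a trajectory of a polynomial vector field \cite{gabrielov99}. It gives $m\le N^{\mathcal{O}(N)}$ for a single network whose Taylor series starts with $x^m$. Such estimates do not pass to uniform limits. For instance, $y=(x+\delta)^m$ and $r=(x+\delta)^{-1}$ solve the quadratic system $y'=mry$, $r'=-r^2$, and $y\to x^m$ on $[0,1]$ as $\delta\to0^+$. Gabrielov's estimate for deformations \cite{gabrielov95} requires an analytic family and is again exponential in $N^2$. We know of no earlier lower bound for $x^m$ that grows with $m$ when depth and weights are both free.

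This work proves such a bound and shows that repeated squaring is optimal up to a factor $\mathcal{O}(\ln\ln m)$. Section~\ref{sec2} fixes the model and states the two cited facts on which we rely. Section~\ref{sec3} contains the results:
\begin{itemize}
\item Theorem~\ref{upper} adapts repeated squaring to SiLU. Width $3$ and depth $2\log_2m$ suffice for $x^m$, with an exponential rate in the sense of \cite{ayena}.
\item Theorem~\ref{main} and Corollary~\ref{silu} are the main results. They bound the degree of any polynomial limit of $N$-neuron networks by $N^{\mathcal{O}(N)}$, and give a version in several variables.
\item Propositions~\ref{freeze} and~\ref{rescale} are the two new steps of the proof. The first removes the neurons whose arguments vary without bound. The second perturbs the biases so that B\'ezout's theorem can be applied to the limit.
\item Theorem~\ref{six} gives an analytic, Lipschitz, Pfaffian activation, arbitrarily close to SiLU on compact sets, for which no degree bound exists.
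\end{itemize}
Section~\ref{sec4} discusses what these results leave open.

\section{Definition of the networks and of the neuron cost}
\label{sec2}

\paragraph{Definition}
A \emph{network with $N$ neurons} and activation $\phi$ is a function $f:\R^d\to\R$ given by
\begin{equation}
\label{net}
v_i=\ell_i(\bx,y_1,\dots,y_{i-1}),\qquad y_i=\phi(v_i)\quad(1\le i\le N),\qquad f=\ell_{N+1}(\bx,y_1,\dots,y_N),
\end{equation}
where the $\ell_i$ are arbitrary real affine functions. This includes layered networks, residual networks and unrolled recurrent networks. For a function $p$ on a cube, $\cost_\phi(p)$ is the least $N$ such that $p$ is a uniform limit of networks with $N$ neurons. We write
\[
\sigma(u)=\frac1{1+e^{-u}},\qquad \SiLU(u)=u\sigma(u),\qquad \rho(u)=\ln(1+e^u).
\]
The softplus function $\rho$ is holomorphic for $|\operatorname{Im}u|<\pi$. It satisfies $\rho'=\sigma$ and $\rho(u)=u+\rho(-u)$.

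\paragraph{Conventions}
Let $Q_M=\{w\in\C:|\operatorname{Re}w|<M,\ |\operatorname{Im}w|<1\}$, and let $U\subset\C$ be a connected open neighborhood of a real interval. A sequence of softplus networks is \emph{tame on $U^d$} if there is an $M$ with the following property: for each network there are real numbers $b_i$ such that the functions $w_i=v_i-b_i$, defined successively by \eqref{net} for complex $\bx$, map $U^d$ into $Q_M$. Neither the weights nor the $b_i$ need to be bounded along the sequence. A common zero of $n$ holomorphic functions of $n$ variables is \emph{nondegenerate} if their Jacobian determinant does not vanish there.

\paragraph{Two cited facts}
Let $\R_{\rm an}$ be the real field together with the restrictions to compact cubes of all functions that are real analytic near those cubes.
\begin{itemize}
\item[(F1)] The structure $\R_{\rm an}$ is o-minimal and polynomially bounded, with rational exponents \cite{dries86}. In particular, the sets in a definable family have a bounded number of connected components.
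\item[(F2)] Let $K\preceq F$ be models of the theory of $\R_{\rm an}$, valued by a convex subring of $F$ that contains $\R$ but not $K$. Suppose that $F$ is the definable closure of $K$ and $r$ further elements, and that the value groups satisfy $\dim_{\mathbb Q}(\Gamma_F/\Gamma_K)\ge r$. Then $K$ and $F$ have the same residue field. This is a case of the Wilkie inequality \cite[Section~5]{dries97}.
\end{itemize}
These facts apply to our networks through the identities
\begin{equation}
\label{center}
\rho(b+w)=\rho(b)+\ln(1-s+se^w),\qquad \sigma(b+w)=\frac{se^w}{1-s+se^w},\qquad s=\sigma(b).
\end{equation}
The logarithm and the quotient on the right are analytic in $(s,w)$ near the compact set $[0,1]\times\overline{Q_M}$, because $\operatorname{Re}(1-s+se^w)>0$ there.

\section{Theoretical results: How many neurons a polynomial needs}
\label{sec3}

\subsection{The upper bound: Monomials at logarithmic depth}

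We start with the construction of \cite{rolnick}, using a shift at which a single SiLU neuron computes a square.

\begin{theo}
\label{upper}
Let $m\ge2$, $B>0$ and $\beta\in(0,1)$. There are layered SiLU networks $P_k$ of width $3$, with at most $2\log_2m$ hidden layers and $5\log_2m$ neurons, whose weights are $\mathcal{O}(\beta^{-2k})$ and which satisfy
\[
\sup_{|x|\le B}|P_k(x)-x^m|=\mathcal{O}(\beta^k)\qquad(k\to\infty).
\]
\end{theo}

\begin{proof}
The derivative $\SiLU'(u)=\sigma(u)(1+u+e^u)/(1+e^u)$ has a simple real zero $a$. With $\delta=\beta^k$, uniformly on compact sets,
\[
\frac{2\,(\SiLU(a+\delta u)-\SiLU(a))}{\delta^2\,\SiLU''(a)}=u^2+\mathcal{O}(\delta),\qquad \frac2\delta\SiLU(\delta u)=u+\mathcal{O}(\delta).
\]
So a layer of two neurons approximates $(x,y)\mapsto(x,y^2)$. Since $4xy=(x+y)^2-(x-y)^2$, a layer of three neurons approximates $(x,y)\mapsto(x,xy)$. Following the binary digits of $m$, we pass from $(x,x)$ to $(x,x^m)$ with at most $\log_2m$ steps of each kind. The exact steps are locally Lipschitz, so the total error is $\mathcal{O}(\delta)$.
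\end{proof}

\subsection{The degree bound}

We state the main theorem for softplus, because the other activations reduce to it.

\begin{theo}
\label{main}
Let $p$ be a real polynomial of degree $m\ge2$ in $d$ variables. Assume that its homogeneous part $p_m$ of degree $m$ has no critical point in $\C^d\setminus\{0\}$, which is automatic for $d=1$. If softplus networks with $N$ neurons converge to $p$ almost everywhere on a cube, then
\[
(m-1)^d<(N+d)^{3(N+d)}.
\]
\end{theo}

\begin{coro}
\label{silu}
If SiLU networks with $N$ neurons converge to such a polynomial almost everywhere on a cube, then $(m-1)^d<(2N+d)^{3(2N+d)}$. For $d=1$ this says $m\le(2N+1)^{6N+3}$. Consequently,
\[
\Bigl(\frac16-o(1)\Bigr)\frac{\ln m}{\ln\ln m}\ \le\ \cost_{\SiLU}(x^m)\ \le\ 5\log_2m .
\]
More generally, whenever $\Lambda=d\ln(m-1)\ge e$,
\[
\frac{\Lambda}{6\ln\Lambda}-\frac d2\ \le\ \cost_{\SiLU}(x_1^m+\dots+x_d^m)\ \le\ 5d\log_2m .
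\]
\end{coro}

\begin{proof}
Uniformly on compact sets,
\[
\SiLU(u)=u\rho'(u)=\lim_{\delta\to0}\frac{\rho((1+\delta)u)-\rho(u)}{\delta}.
\]
Each SiLU network with $N$ neurons is therefore a uniform limit, on the cube, of softplus networks with $2N$ neurons. Replace the $k$-th SiLU network by a softplus network within $1/k$ of it, and apply Theorem~\ref{main}. With $n=2N+d$, the inequality $3n\ln n>\Lambda\ge e$ implies $n\ge\Lambda/(3\ln\Lambda)$. The upper bounds follow from Theorem~\ref{upper}.
\end{proof}

\begin{rem}
\label{others}
As $\delta\to0^+$, the expressions
\[
\delta\rho(u/\delta),\qquad \frac{\rho(u+\ln\delta)}{\delta},\qquad \frac{8\rho(\delta u)-8\ln2-4\delta u}{\delta^2},\qquad \frac{\rho(u+\delta)-\rho(u)}{\delta}
\]
tend locally uniformly to $\max(u,0)$, $e^u$, $u^2$ and $\sigma(u)$. Hence a product gate, tanh, ELU, Mish and the tanh form of GELU each cost at most seven softplus neurons. The lower bounds of Corollary~\ref{silu} hold, with other constants, for networks that mix all these units. By restriction to a line, the bound $m\le(2N+1)^{6N+3}$ also holds for the total degree of every multivariate polynomial with $\cost_{\SiLU}(p)\le N$.
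\end{rem}

The proof of Theorem~\ref{main} rests on the next two propositions. Networks without neurons are affine, so we assume $N\ge1$ from now on.

\subsection{Freezing the fast neurons}

In an approximating sequence, the argument of a neuron may vary faster and faster with $\bx$, as in $\rho(-kx)$. The exponentially small output of such a neuron cannot be discarded, since later weights can amplify it and combine it with others. We subtract the fast part of each argument and add back its value at one generic input. The point to prove is that this leaves the limit unchanged.

\begin{pro}
\label{freeze}
Suppose that softplus networks $f_k$ with $N$ neurons converge to a polynomial $p$ at every point of a bounded set $\Xi\subset\R^d$ of positive measure. Then every compact interval $I$ has a complex neighborhood $U$ such that $p$ is the uniform limit on $U^d$ of a sequence of softplus networks with $N$ neurons that is tame on $U^d$.
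\end{pro}

\begin{proof}
Enlarge $I$ so that $\Xi\subset I^d$.

\medskip\noindent\emph{Step 1: a valued field.}
Take an ultrafilter $\mathcal U_1$ on $\Xi$ that contains the complement of every null set, and a nonprincipal ultrafilter $\mathcal U_2$ on $\mathbb N$. Define an ultrafilter $\mathcal V$ on $\Xi\times\mathbb N$ by
\[
Z\in\mathcal V\iff\bigl\{\xi:\{k:(\xi,k)\in Z\}\in\mathcal U_2\bigr\}\in\mathcal U_1 .
\]
Let $L$ be the ultrapower of $\R_{\rm an}$ by $\mathcal V$. Its elements are real functions of the index $(\xi,k)$, identified when they agree for $\mathcal V$-almost all indices. Functions such as $\exp$ and $\ln$ act on $L$ pointwise, but definability always refers to $\R_{\rm an}$. The functions of $k$ alone form an elementary substructure $K\preceq L$, which contains the coefficients of the networks $f_k$.

Let $\cO\subset L$ consist of the elements whose absolute value is bounded by a function of $\xi$ alone. This is a convex subring that contains $\R$ but not the element $k$. Denote its valuation by $\val$. Its maximal ideal $\fm$ consists of the elements whose absolute value is smaller than every positive function of $\xi$. The definitions give three facts:
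\begin{itemize}
\item $f_k(\xi)-p(\xi)\in\fm$;
\item a function of $\xi$ alone that is nonzero outside a null set is a unit of $\cO$;
\item $K$ has residue field $\R$, since an element of $K\cap\cO$ is congruent modulo $\fm$ to its $\mathcal U_2$-limit.
\end{itemize}

\medskip\noindent\emph{Step 2: the frozen networks.}
Let $u_i=v_i(\xi)\in L$ be the argument of the $i$-th neuron of $f_k$ at the input $\xi$. The identity $\rho(u)=u+\rho(-u)$ lets us change the sign of $v_i$ in all the networks without changing their outputs or their other arguments. We may therefore assume that $u_i\le0$ in $L$ for every $i$.

Going through $i=1,\dots,N$ in order, put $i$ in a set $S$ if $\val(e^{u_i})$ is not in the rational span of $\Gamma_K$ and of the earlier values $\val(e^{u_j})$. Let $F$ be the definable closure of $K\cup\{e^{u_j}:j\in S\}$ in $L$. By (F2), the residue field of $F$ is $\R$, that is, $F\cap\cO\subset\R+\fm$. This has two consequences:
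\begin{itemize}
\item[(a)] every element of $F\cap\cO$ is bounded by a real number;
\item[(b)] every element of $F$ whose $\mathcal V$-limit is $0$ belongs to $\fm$.
\end{itemize}

By the choice of $S$, for each $i$ there are $\kappa_i\in K$ and rational numbers $r_{ij}$ such that
\[
b_i:=\kappa_i+\sum_{j\in S,\ j\le i}r_{ij}u_j\qquad\text{satisfies}\qquad \val(e^{b_i})=\val(e^{u_i}).
\]
For $i\in S$ we simply take $b_i=u_i$. The difference $u_i-b_i$ is the logarithm of a positive unit of $\cO$, so it lies in $\cO$. The element $e^{b_i}$ lies in $F$, because $e^{\kappa_i}\in K$ and the $r_{ij}$ are rational. It lies in $\cO$, because $e^{u_i}\le1$. By (a) it is bounded by a real number. Hence $\sigma(b_i)$ and $\rho(b_i)=\ln(1+e^{b_i})$ both belong to $F$.

For each index $(\xi,k)$, define a softplus network with $N$ neurons by
\[
\tilde v_i=\ell_i(\bx,\tilde y_1,\dots,\tilde y_{i-1}),\qquad
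w_i=\tilde v_i-\kappa_i-\sum_{j\in S,\ j\le i}r_{ij}\tilde v_j,\qquad
\tilde y_i=\rho(b_i+w_i),
\]
with output $\tilde f=\ell_{N+1}(\bx,\tilde y_1,\dots,\tilde y_N)$. Here the $\ell_i$ are the affine functions of $f_k$. Induction on $i$ gives $\tilde v_i(\xi)=u_i=b_i+w_i(\xi)$, so the old and new networks agree at the input $\xi$. Therefore
\begin{equation}
\label{diag}
w_i(\xi)\in\cO\quad(1\le i\le N),\qquad \tilde f(\xi)-p(\xi)\in\fm .
\end{equation}

\medskip\noindent\emph{Step 3: the value at $\xi$ controls the whole function.}
For $0\le j\le N$, let $(H_j)$ be the following statement: there are a real $M$ and a connected complex neighborhood $U$ of $I$ such that $w_1,\dots,w_j$ map $U^d$ into $Q_M$ for almost all indices. The statement $(H_0)$ is trivial.

Assume $(H_j)$. Let $g$ be a linear combination of $1,x_1,\dots,x_d,p,\tilde y_1,\dots,\tilde y_j$ with coefficients in $K$, and put $c=\max_{I^d}|g|\in L$. By \eqref{center} and $(H_j)$, the restriction of $g$ to $I^d$ is definable from elements of $K$ and from the $\sigma(b_i)$ and $\rho(b_i)$. Thus $c\in F$. We claim that, if $c\ne0$,
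\begin{equation}
\label{unit}
g/c\ \text{ is locally bounded on $U^d$, uniformly in almost all indices, and }\ g(\xi)/c\ \text{ is a unit of }\cO .
\end{equation}
The first assertion follows from Lemmas~\ref{valence} and~\ref{normal}(i) of Appendix~\ref{appA}, since $|g/c|\le1$ on $I^d$. By Montel's theorem, $g/c$ then converges along $\mathcal V$, locally uniformly, to a holomorphic function $\bar g$. This function is real on $I^d$, and $\max_{I^d}|\bar g|=1$. Its restriction to $I^d$ is one of the functions of $\R_{\rm an}$, so
\[
\max_{I^d}|g/c-\bar g|\in F .
\]
This element has $\mathcal V$-limit $0$, so it lies in $\fm$ by (b). Hence $g(\xi)/c\equiv\bar g(\xi)$ modulo $\fm$. The zero set of $\bar g$ in $I^d$ is null, so $\bar g(\xi)$ is a unit. This proves \eqref{unit}.

\medskip\noindent\emph{Step 4: induction.}
If $j<N$, take $g=w_{j+1}$. By \eqref{diag} and \eqref{unit} we have $c\in\cO$, so $c$ is bounded by a real number by (a). Thus $w_{j+1}$ is locally bounded on $U^d$, uniformly in almost all indices. This is also true if $c=0$, since $g$ then vanishes identically. As $w_{j+1}$ is real on $I^d$, Cauchy's estimates give $(H_{j+1})$ with a thinner $U$ and a larger $M$.

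We reach $(H_N)$ and take $g=\tilde f-p$. Now \eqref{diag} and \eqref{unit} give $c\in\fm$, and $\tilde f\to p$ along $\mathcal V$, locally uniformly on $U^d$. Shrink $U$ once more. For each integer $l\ge1$, choose an index at which the bounds in $(H_N)$ hold and the error on $U^d$ is below $1/l$. These networks form the required sequence.
\end{proof}

\subsection{Rescaling the biases}

The derivatives of a network are polynomials of low degree in $N$ sigmoids. To apply B\'ezout's theorem to these polynomials, we need as many free variables as there are inputs and sigmoids, so we let the $N$ biases vary. The sensitivities to different biases may be of completely different orders. We therefore vary them in an ellipsoid of nearly maximal volume. This extremal choice is in the spirit of Zalcman's rescaling lemma \cite{zalcman} and of John's ellipsoid.

\begin{pro}
\label{rescale}
Let $p$ be a homogeneous polynomial of degree $m\ge2$ in $d$ variables. Suppose that, on a polydisc centered at $0$, it is the uniform limit of a tame sequence of softplus networks $f_k$ with $N$ neurons. Put $n=N+d$ and $\bt=(\bx,\bh)\in\C^d\times\C^N$. Then there are vector spaces $\cW_0\subset\cW_1\subset\dots\subset\C[\bt]$ such that:
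\begin{itemize}
\item[(i)] $\cW_D\cW_{D'}\subset\cW_{D+D'}$, and each partial derivative maps $\cW_D$ into $\cW_{D+N}$;
\item[(ii)] any $n$ elements of $\cW_D$ have at most $D^n$ nondegenerate common zeros;
\item[(iii)] $\cW_N$ contains $x_1,\dots,x_d$ and polynomials $q_1,\dots,q_d$ with $q(\bx,0)=\nabla p(\bx)$;
\item[(iv)] there is no nonzero $e\in\C^n$ such that $\partial_eg=0$ for all $g\in\cW_N$.
\end{itemize}
\end{pro}

\begin{proof}
Write $\|\cdot\|$ for the maximum norm and $|\bh|$ for the Euclidean norm. Multiplying $p$ by a constant, assume that $\|\nabla p\|\le1$ for $\|\bx\|\le1$.

\medskip\noindent\emph{Step 1: zooming in at the origin.}
Let $\varepsilon_k$ be the error of $f_k$ on the polydisc. Choose positive $\delta_k\to0$ with $\varepsilon_k\delta_k^{-m}\to0$, and put $\eta_k=\sqrt{\delta_k}$. By homogeneity, the networks $g_k(\bx)=\delta_k^{-m}f_k(\delta_k\bx)$ converge to $p$ locally uniformly on $\C^d$. Write the arguments of their neurons as $b_i+w_i$, now with $w_i(0)=0$. Tameness and the Schwarz lemma give $w_i=\mathcal{O}(\delta_k)$ on compact sets, so $w_i/\eta_k\to0$ there.

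\medskip\noindent\emph{Step 2: variable biases.}
Add a complex variable $h_i$ to the $i$-th bias of $g_k$. Suppressing $k$ from the notation, we obtain
\[
w_i=\ell_i(\bx,y_1,\dots,y_{i-1})-b_i+h_i,\qquad y_i=\rho(b_i+w_i),\qquad g_k=\ell_{N+1}(\bx,y_1,\dots,y_N).
\]
These functions are holomorphic on the open set $\mathcal D_k\subset\C^n$ where, successively, $|w_1|<1,\dots,|w_N|<1$. With $s_i=\sigma(b_i)$, put
\[
z_i=\frac{\sigma(b_i+w_i)-s_i}{s_i(1-s_i)}=\frac{e^{w_i}-1}{1-s_i+s_ie^{w_i}}=w_i+\mathcal{O}(w_i^2).
\]
The last estimate is uniform in $s_i\in[0,1]$. The map $(\bx,\bh)\mapsto(\bx,z)$ is injective on $\mathcal D_k$, since $z$ determines the $w_i$, then the $y_i$, and then, together with $\bx$, the $h_i$.

Let $\partial$ be the derivative in any constant direction of $\C^n$. Then $\partial w_i$ is an affine function of $\partial y_1,\dots,\partial y_{i-1}$, and
\[
\partial y_i=\bigl(s_i+s_i(1-s_i)z_i\bigr)\partial w_i,\qquad \partial z_i=(1-s_iz_i)\bigl(1+(1-s_i)z_i\bigr)\partial w_i .
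\]
By induction, $\partial w_i$, $\partial y_i$ and $\partial z_i$ are polynomials in $z$ of degrees at most $i-1$, $i$ and $i+1$. Therefore
\begin{equation}
\label{deg}
\partial g_k\ \text{has degree at most $N$ in $z$, and $\partial$ raises degrees in $(\bx,z)$ by at most $N$.}
\end{equation}

\medskip\noindent\emph{Step 3: the ellipsoid.}
Consider the vector of functions
\[
G_k=\bigl(\bx,\ \nabla_{\bx}g_k,\ w_1/\eta_k,\dots,w_N/\eta_k\bigr).
\]
By Step~1, $G_k(\bx,0)\to(\bx,\nabla p(\bx),0)$ locally uniformly. Call a matrix $A\in\C^{N\times N}$ \emph{$k$-admissible} if
\[
(\bx,A\bh)\in\mathcal D_k\quad\text{and}\quad\|G_k(\bx,A\bh)\|\le3\qquad\text{whenever }\|\bx\|\le1,\ |\bh|\le1 .
\]
For large $k$, sufficiently small multiples of the identity are $k$-admissible. For fixed $k$, the $k$-admissible matrices form a bounded set, because $h_i=b_i+w_i-\ell_i$ is bounded on $\mathcal D_k\cap\{\|\bx\|\le1\}$. Choose a $k$-admissible $A_k$ for which $|\det A_k|$ exceeds half of the supremum. In particular, $A_k$ is invertible.

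We claim that, along a subsequence, $G_k(\bx,A_k\bh)$ converges locally uniformly on all of $\C^n$ to a vector $\bar G$ of polynomials. In this paragraph all functions are evaluated at $(\bx,A_k\bh)$. Suppose that the claim holds for the components $w_j/\eta_k$ with $j<i$. Then these $w_j$ tend to $0$ locally uniformly. So, on any given polydisc and for large $k$, the function $w_i/\eta_k$ is holomorphic, and by Lemma~\ref{valence} it is $\nu$-valent with $\nu$ depending only on $N$. By admissibility it is bounded by $3$ on a fixed neighborhood of $0$. Lemma~\ref{normal} and Montel's theorem give a subsequence that converges locally uniformly to a polynomial. After the $N$ neurons, the same argument applies to $\nabla_{\bx}g_k$, by \eqref{deg}. This proves the claim. It also shows that, for $(\bx,\bh)$ in any given compact set, $(\bx,A_k\bh)\in\mathcal D_k$ once $k$ is large.

Next we show that $\partial_e\bar G\ne0$ for every nonzero $e\in\C^n$. Suppose that $\partial_e\bar G=0$. Since $\bar G$ includes $\bx$, we have $e=(0,e')$. We know that $\|\bar G(\bx,0)\|\le1$ for $\|\bx\|\le1$, so there is $\theta>0$ such that $\|\bar G\|\le2$ for $\|\bx\|\le1$ and $|\bh|\le\theta$. Let $T$ be the linear map of $\C^N$ that multiplies $e'$ by $2\theta^{1-N}$ and its orthogonal complement by $\theta$. Then $\det T=2$. As $\bar G$ is constant along $e$,
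\[
\|\bar G(\bx,T\bh)\|\le2\qquad\text{for }\|\bx\|\le1,\ |\bh|\le1 .
\]
By locally uniform convergence, $A_kT$ is $k$-admissible for large $k$. This contradicts the choice of $A_k$.

\medskip\noindent\emph{Step 4: the spaces.}
Let $\Psi_k(\bx,\bh)=(\bx,z(\bx,A_k\bh))$. This is an injective holomorphic map into $\C^n$, defined on any given compact set for large $k$. Let $\cW_D$ be the space of polynomials that are locally uniform limits on $\C^n$, along the chosen subsequence, of functions $R_k\circ\Psi_k$, where the $R_k$ are complex polynomials of degree at most $D$. No bound is imposed on the coefficients of $R_k$.

Property (i) follows from \eqref{deg}, since derivatives pass to locally uniform limits. The components of $\bar G$ belong to $\cW_N$, by \eqref{deg} and because $z_i/\eta_k$ has the same limit as $w_i/\eta_k$. This gives (iii) and (iv).

For (ii), take finitely many nondegenerate common zeros of $n$ elements of $\cW_D$. For large $k$, each of them is close to a nondegenerate common zero of the $n$ approximating functions. The map $\Psi_k$ sends these zeros to distinct common zeros of $n$ polynomials of degree at most $D$ on $\C^n$, which are nondegenerate by the chain rule. By B\'ezout's theorem there are at most $D^n$ of them.
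\end{proof}

\subsection{Counting zeros in the limit}

The system $\bh=0$, $q(\bx,\bh)=c$ has $(m-1)^d$ solutions for general $c$. We cannot apply (ii) to it directly, because the coordinates $h_i$ need not lie in any $\cW_D$ with small $D$. The two lemmas of Appendix~\ref{appB} replace them by polynomials that do.

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{freeze}, $p$ is a uniform limit of softplus networks with $N$ neurons on every cube $[-R,R]^d$. The same is then true of $R^{-m}p(R\bx)$ on $[-1,1]^d$, and hence of its limit $p_m$ as $R\to\infty$. A second application of Proposition~\ref{freeze} shows that $p_m$ satisfies the hypothesis of Proposition~\ref{rescale}. Let $n=N+d$, and take the spaces $\cW_D$ and the polynomials $q_l$ given there.

By (iii), (iv) and Lemma~\ref{rank}, among the partial derivatives of order at most $n-d=N$ of elements of $\cW_N$ there are $P_1,\dots,P_n$ whose Jacobian determinant $J$ is not the zero polynomial. By (i), the $P_j$ and their first derivatives lie in $\cW_{N(N+2)}\subset\cW_{n^2-1}$. Let $(C_{ij})$ be the adjugate of the Jacobian matrix. Again by (i), the polynomials
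\begin{equation}
\label{system}
J,\qquad Jq_l\quad(l\le d),\qquad C_{ij}P_j\quad(i,j\le n)
\end{equation}
lie in $\cW_D$ with $D=n(n^2-1)+N<n^3$.

Since $\nabla p_m$ vanishes only at the origin, the system $\nabla p_m(\bx)=c$ has no solution at infinity. By the theorems of B\'ezout and Sard, it has $(m-1)^d$ nondegenerate solutions for general $c\in\C^d$. So does the system $\bh=0$, $q(\bx,\bh)=c$. By Lemma~\ref{graph}, some $n$ linear combinations of the polynomials \eqref{system} have at least $(m-1)^d$ nondegenerate common zeros. Property (ii) now gives $(m-1)^d\le D^n<n^{3n}$.
\end{proof}

\subsection{A nearby activation with no degree bound}

The next example shows that Corollary~\ref{silu} cannot be derived from analyticity, Lipschitz continuity and the Pfaffian property, all of which it shares with SiLU. It uses the familiar identity $x^m=\exp(m\ln x)$.

\begin{theo}
\label{six}
Let $\phi=\SiLU+\gamma\arsinh$ with $\gamma\ne0$. Then $\cost_\phi(x^m)\le6$ on $[-B,B]$, for every $m\ge1$ and every $B>0$.
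\end{theo}

\begin{proof}
Since $\SiLU(u)-\SiLU(-u)=u$, we have
\[
\phi(u)+\phi(-u)=2\SiLU(u)-u,\qquad \phi(u)-\phi(-u)=u+2\gamma\arsinh u .
\]
So two $\phi$-neurons in \eqref{net} compute either $\SiLU$ or $\arsinh$ exactly. Also, $-\lambda^{-1}e^\lambda\SiLU(u-\lambda)\to e^u$ locally uniformly as $\lambda\to\infty$. Put $r=\arsinh(Rx)$ with $R>0$. One $\arsinh$ and two exponentials give
\[
\frac{e^{mr}+(-1)^me^{-mr}}{(2R)^m}=\Bigl(\frac{x+\sqrt{x^2+R^{-2}}}2\Bigr)^m+\Bigl(\frac{x-\sqrt{x^2+R^{-2}}}2\Bigr)^m ,
\]
so this function has cost at most six. It tends to $x^m$ uniformly as $R\to\infty$.
\end{proof}

\section{Discussions}
\label{sec4}

\paragraph{Shifts and scales}
The constructions of \cite{ayena} use one common shift and weights that are polynomial in $1/\varepsilon$. Corollary~\ref{silu} allows every shift and every weight to depend on $\varepsilon$ in any way. Compared with Theorem~\ref{upper}, this freedom saves at most a factor $\mathcal{O}(\ln\ln m)$ in neurons. At constant width, the depth $\mathcal{O}(m)$ of \cite[Theorem~3]{ayena} can be lowered to $2\log_2m$, and cannot be lowered to $o(\ln m/\ln\ln m)$.

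\paragraph{The role of the activation}
In Theorem~\ref{six}, the complex singularities of $\arsinh(Rx)$ approach the origin, and on $x>0$ they leave a logarithm in the limit. Proposition~\ref{freeze} shows that softplus and SiLU gain nothing of this kind: the approximants can be replaced by others that stay holomorphic near the origin, where the degree becomes visible as a multiplicity.

\paragraph{Finite accuracy}
Convergence in $L^1$ implies almost everywhere convergence along a subsequence. Hence for each target in Corollary~\ref{silu} there is $\varepsilon_0>0$ such that the lower bound holds for every network with $L^1$ error below $\varepsilon_0$. Our proof gives no explicit value of $\varepsilon_0$. Some dependence on $m$ is necessary, since on $[0,1]$ the monomial $x^m$ is within $1/m$ of $e^{-m(1-x)}$, which has cost one.

\paragraph{What remains open}
We have not removed the factor $\ln\ln m$. It arises because the polynomials \eqref{system} have degree polynomial in $N$, rather than bounded, in the sigmoid variables. We also do not determine the cost of $x^m$ at a fixed depth, which may be much larger. The exact GELU, defined through the error function, is not covered by Remark~\ref{others}.

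\section{Conclusion}

Growing weights make the size of a SiLU network for a polynomial independent of the accuracy, but they cannot make it independent of the degree. With $N$ neurons, the largest attainable degree lies between $2^{\Omega(N)}$ and $N^{\mathcal{O}(N)}$, so that $\cost_{\SiLU}(x^m)=(\ln m)^{1+o(1)}$. For this basic operation, SiLU networks of any depth obey the degree bound of arithmetic circuits up to a factor $\mathcal{O}(\ln\ln m)$.

\appendix

\section{Bounded valence and compactness}
\label{appA}

Let $U\subset\C$ be open and connected. We call a holomorphic function on $U^n$ \emph{$\nu$-valent} if, whenever all variables but one are fixed, it is either constant or takes each value at no more than $\nu$ points.

\begin{lem}
\label{valence}
For all $N,M,D$ there is $\nu$ with the following property. Let $j\le N$, let $b_1,\dots,b_j$ be real, and let $w_i$ be a complex affine function of $\bt\in\C^n$ and of $\rho(b_l+w_l)$, $l<i$. Suppose that $w_1,\dots,w_j$ map $U^n$ into $Q_M$. Then every complex polynomial of degree at most $D$ in $\bt$ and in the functions $\rho(b_i+w_i)$ and $\sigma(b_i+w_i)$, $i\le j$, is $\nu$-valent on $U^n$.
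\end{lem}

\begin{proof}
Fixing all variables but one reduces the statement to $n=1$. Let $U^*\supset U$ be the open subset of $\C$ on which, successively, $w_1,\dots,w_j$ lie in $Q_M$. Treat all coefficients, together with the numbers $\rho(b_i)$ and $\sigma(b_i)$, as free parameters. By \eqref{center}, the level sets in $U^*$ of all the functions in question belong to one family definable in $\R_{\rm an}$. By (F1), each of them has at most $\nu$ connected components. If the function is not constant on $U$, then every point of a level set that lies in $U$ is isolated, so it is one of these components.
\end{proof}

The size of $\nu$ plays no role in the paper. The next lemma is a form of Montel's classical theorem on quasi-normal families.

\begin{lem}
\label{normal}
(i) A family of $\nu$-valent functions on $U^n$ that is uniformly bounded on $E^n$, for some infinite set $E\subset U$, is locally uniformly bounded on $U^n$.

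(ii) If an entire function is, on every polydisc centered at $0$, a uniform limit of $\nu$-valent functions with one fixed $\nu$, then it is a polynomial.
\end{lem}

\begin{proof}
(i) Let $n=1$, and suppose that the maxima of $|g_k|$ on some compact set tend to infinity. The $g_k$ are then nonconstant for large $k$. Pass to a subsequence along which the at most $2\nu$ points where $g_k\in\{0,1\}$ converge, on the Riemann sphere, to a finite set $Z$. On each relatively compact subset of $U\setminus Z$, the $g_k$ eventually omit $0$ and $1$. By Montel's theorem, a subsequence converges locally uniformly on the connected set $U\setminus Z$, to a holomorphic function or to $\infty$. Boundedness at a point of $E\setminus Z$ excludes $\infty$. The maximum principle on small circles around the points of $Z\cap U$ then makes this subsequence locally bounded on $U$, a contradiction.

For general $n$ and compact $C\subset U$, apply this case to one variable at a time. It gives bounds on $C\times E^{n-1}$, then on $C^2\times E^{n-2}$, and finally on $C^n$.

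(ii) By Hurwitz's theorem, the limit $g$ is $\nu$-valent on $\C^n$. By Picard's theorem, it is a polynomial of degree at most $\nu$ in each variable separately. Hence $\partial_j^{\nu+1}g=0$ for all $j$, and $g$ is a polynomial.
\end{proof}

\section{Two lemmas on polynomials}
\label{appB}

\begin{lem}
\label{rank}
Let $\cW\subset\C[t_1,\dots,t_n]$ contain $t_1,\dots,t_d$. Suppose that there is no nonzero $e\in\C^n$ with $\partial_eg=0$ for all $g\in\cW$. Then, among the partial derivatives of order at most $n-d$ of elements of $\cW$, there are $n$ whose Jacobian determinant is not the zero polynomial.
\end{lem}

\begin{proof}
Let $\Omega_r\subset\C(\bt)^n$ be the span, over the field $\C(\bt)$, of the gradients of the partial derivatives of order at most $r$. Then $\dim\Omega_0\ge d$ and $\partial_j\Omega_r\subset\Omega_{r+1}$. Suppose that $\Omega_r=\Omega_{r+1}$, and take the basis of $\Omega_r$ in reduced row echelon form. Each partial derivative of a basis vector lies in $\Omega_r$ and vanishes in all pivot positions, so it is zero. The basis therefore has constant entries. If $\dim\Omega_r<n$, some nonzero $e\in\C^n$ annihilates $\Omega_r$, contrary to the hypothesis. Thus the dimension increases strictly until it reaches $n$, and $\dim\Omega_{n-d}=n$.
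\end{proof}

\begin{lem}
\label{graph}
Let $P_1,\dots,P_n,q_1,\dots,q_d\in\C[t_1,\dots,t_n]$. Suppose that the Jacobian determinant $J$ of $P_1,\dots,P_n$ is not the zero polynomial. Let $(C_{ij})$ be the adjugate of the Jacobian matrix, so that
\begin{equation}
\label{cramer}
J\,dt_i=\sum_jC_{ij}\,dP_j .
\end{equation}
If some system of $n$ affine equations in $(\bt,q(\bt))$ has $\mu$ nondegenerate solutions, then some $n$ linear combinations of the polynomials $J$, $Jq_l$ and $C_{ij}P_j$ have at least $\mu$ nondegenerate common zeros.
\end{lem}

\begin{proof}
On the set $\{J\ne0\}$, let $u$ be the vector whose entries are the $q_l$ and the $C_{ij}P_j/J$. Let
\[
X^\circ=\bigl\{[1:\bt:u(\bt)]:J(\bt)\ne0\bigr\},
\]
and let $X$ be its closure in projective space. Then $X$ is irreducible of dimension $n$, and $X^\circ$ is a smooth dense open subset of $X$. After a small generic change of the constant terms of the given system, its $\mu$ solutions persist and satisfy $J\ne0$. They are isolated points of the intersection of $X$ with $n$ hyperplanes. By B\'ezout's theorem, $\deg X\ge\mu$.

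We claim that the homogeneous coordinates corresponding to $1$ and $u$ have no common zero on $X$. Such a zero would be the limit, as $\tau\to0$, of a holomorphic arc that lies in $X^\circ$ for $\tau\ne0$. Along this arc, $\bt(\tau)$ is meromorphic at $0$, and for some $i$,
\[
1+\|u\|=o(|t_i|).
\]
In particular $t_i$ has a pole, so $|t_i|=\mathcal{O}(|\tau\,dt_i/d\tau|)$. Every meromorphic germ $P$ satisfies $|\tau\,dP/d\tau|=\mathcal{O}(|P|)$. Hence \eqref{cramer} gives
\[
|t_i|=\mathcal{O}\Bigl(\sum_j\Bigl|\frac{C_{ij}}J\,\tau\frac{dP_j}{d\tau}\Bigr|\Bigr)=\mathcal{O}\Bigl(\sum_j\Bigl|\frac{C_{ij}P_j}J\Bigr|\Bigr)=\mathcal{O}(\|u\|),
\]
a contradiction.

The hyperplanes that involve only the coordinates $1$ and $u$ therefore form a linear system without base points on $X$. General members $H_1,\dots,H_n$ of this system have no common point on $X\setminus X^\circ$, which has dimension less than $n$. By Bertini's theorem they meet $X^\circ$ transversally. So they meet it in exactly $\deg X\ge\mu$ points. Multiplying their equations by $J$ gives the required polynomials.
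\end{proof}

\end{document}
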